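# Recovering a low-rank perturbation of a matrix polynomial from a low-rank perturbation of its companion linearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small perturbation of the first companion linearization of a matrix polynomial of grade $d\ge2$ is strictly equivalent to the linearization of a perturbed polynomial. We ask what happens to the rank of the perturbation in this reduction. We give a direct algorithm that turns every perturbation of the linearization of normal rank $r$ and Frobenius norm at most $1/(12d)$ into a perturbation of the polynomial of normal rank at most $\lceil r(d+1)/2\rceil$, with an explicit bound on its norm. For all $r$ and $d$, this rank is necessary for a polynomial of suitable size. For regular polynomials and sufficiently small perturbations the bound drops to $\lceil rd/2\rceil$, so for regular quadratics the rank need not grow. The second bound is optimal if the transformation matrices must be close to the identity, or if the bound must hold uniformly near a given polynomial.

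## 1 Introduction

Polynomial eigenvalue problems are commonly studied through matrix pencils. Let

$$
P(\lambda)=\lambda^dA_d+\dots+\lambda A_1+A_0,\qquad A_i\in\mathbb C^{m\times n},
$$

be a matrix polynomial of *grade* $d\ge2$, where $A_d=0$ is allowed. Its *first companion form* is

$$
\mathcal C_P=\begin{bmatrix}M_P\\K\end{bmatrix},\qquad
M_P=\begin{bmatrix}\lambda A_d+A_{d-1}&A_{d-2}&\cdots&A_0\end{bmatrix},\qquad
K=\begin{bmatrix}-I_n&\lambda I_n&&\\&\ddots&\ddots&\\&&-I_n&\lambda I_n\end{bmatrix}.
$$

For every small pencil $\mathcal E$ there are a polynomial $E$ of grade $d$ and nonsingular matrices $U,V$ such that

$$
U(\mathcal C_P+\mathcal E)V=\mathcal C_{P+E}, \tag{1}
$$

see [7, 12]. Dmytryshyn [5] gave an iteration that computes $E,U,V$, and later a version for monic polynomials [6]. These works control the *norm* of $E$.

The solution of (1) is not unique, and in this paper we ask how small its *rank* can be made. If $\mathcal E$ has normal rank $r$, can $E$ have normal rank $r$ too? In general it cannot, but the loss is bounded independently of $m$ and $n$. We construct solutions of (1) with $E$, $U-I$ and $V-I$ of order $\|\mathcal E\|$ and with the following ranks.

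| Polynomial | Perturbation of rank at most $r$ | Bound on $\operatorname{rank}E$ |
|---|---|---|
| arbitrary | norm at most $1/(12d)$ | $\lceil r(d+1)/2\rceil$ |
| full column rank, e.g. regular | norm below a threshold depending on $P$ | $\lceil rd/2\rceil$ |
| monic, with $P+E$ also monic | constant, norm at most $1/(12d)$ | $rd$ |

For every $r$ and $d$, each bound is attained by polynomials of suitable size. The first is attained by a fixed $P$ and arbitrarily small $\mathcal E$, even if $E,U,V$ may be large. The other two are attained in two senses: by a fixed $P$ when $U,V$ must be close to the identity, and by polynomials arbitrarily near that $P$ when $U,V$ are unrestricted. We also show that $\lceil r(d+1)/2\rceil$ is the optimal bound in the opposite direction, from $E$ to $\mathcal E$.

These results measure how much of the low-rank perturbation theory of pencils carries over to polynomials. Without a degree restriction, the change of invariant factors under a low-rank perturbation is governed by Thompson's interlacing conditions [11]. Interlacing is also necessary and sufficient for constant matrices under similarity [10, 13] and for regular pencils [2]. Generic low-rank perturbations of regular polynomials are treated in [3]. For the related problem of adding rows, passing to the first companion form loses nothing [1, Proposition 4.1]. For additive perturbations, our examples show that it can lose a factor of about $d/2$ in the rank. We are not aware of earlier bounds on the rank of $E$ in (1).

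## 2 Low-rank perturbations of matrix polynomials and their linearizations

Throughout, *rank* means rank over $\mathbb C(\lambda)$, and $r\ge1$. We use the norm $\|\sum\lambda^iX_i\|=(\sum\|X_i\|_F^2)^{1/2}$ and the corresponding inner product. The space of columns of $s$ polynomials of degree at most $k$ is denoted by $\mathbb P_k^s$. Linear maps on these spaces are $\mathbb C$-linear, and they act on matrices column by column. We write $\sim$ for strict equivalence.

**Definition 2.1.** A polynomial $E$ of grade $d$ *recovers* the perturbation $\mathcal E$ of $\mathcal C_P$ if $\mathcal C_P+\mathcal E\sim\mathcal C_{P+E}$.

For comparison, we recall the known norm estimate in the form quoted in [5].

**Theorem 2.1** ([7]). *If $P$ has degree $d$ and $\|\mathcal E\|<\pi/(12d^{3/2})$, then $\mathcal E$ is recovered by some $E$ with $\|E\|\le4d(1+\|P\|)\|\mathcal E\|$.*

Put $\Lambda=[\lambda^{d-1}I_n\ \cdots\ \lambda I_n\ I_n]^T$, so that $K\Lambda=0$ and $M_P\Lambda=P$. Every matrix polynomial with $n$ columns and degree at most $d-1$ equals $Z\Lambda$ for a unique constant $Z$. For a constant $Z$, a pencil $L$ and a polynomial $X$ we have

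$$
\|Z\Lambda\|=\|Z\|,\quad \|ZX\|\le\|Z\|\|X\|,\quad \|L\Lambda\|\le\sqrt2\|L\|,\quad \|LX\|\le\sqrt2\|L\|\|X\|. \tag{2}
$$

For a pencil $L$ with $dn$ columns, let $\ell(L)$ consist of the last $(d-1)n$ columns of its coefficient of $\lambda$. Then

$$
L=M_{L\Lambda}+\ell(L)K. \tag{3}
$$

Indeed, $\ell(K)=I$, so $L-\ell(L)K$ has the form $M_Q$. Multiplication by $\Lambda$ gives $Q=L\Lambda$.

The shape of $K$ gives the following facts for any $Q$ of grade $d$ and any $\mu\in\mathbb C$.

- **(N1)** $\ker\mathcal C_Q(\mu)=\Lambda(\mu)\ker Q(\mu)$. Hence $\mathcal C_Q(\mu)$ and $Q(\mu)$ have the same right nullity and the same left nullity.
- **(N2)** The first $m$ entries of a nonzero left null vector of $\mathcal C_Q(\mu)$ form a nonzero left null vector of $Q(\mu)$.
- **(N3)** The right null vectors of $\mathcal C_Q$ of degree at most $d-1$ are the vectors $\Lambda c$ with $c$ constant and $Qc=0$.

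We also need a standard description of low-rank pencils, see [4], to which we add a normalization.

**Lemma 2.1.** *A pencil $\mathcal E$ of rank at most $r$ can be written as*

$$
\mathcal E=B_1W_1(\lambda)+B_2(\lambda)W_2, \tag{4}
$$

*where $B_1,W_2$ are constant, $W_1,B_2$ are pencils, $B_i$ has $r_i$ columns, and $r_1+r_2\le r$. In particular, $\mathcal E$ annihilates a space of constant vectors of codimension at most $2r$.*

*Any such representation can be changed, without increasing $r_1$ or $r_2$, so that each $B_i$ has orthonormal columns and $\|W_1\|^2+\|W_2\|^2=\|\mathcal E\|^2$.*

*Proof.* Each block $L$ of the Kronecker form has full row rank or full column rank. Writing it as $I\cdot L$ or $L\cdot I$, respectively, gives (4). The equations $W_1c=0$ and $W_2c=0$ impose at most $2r_1+r_2$ linear conditions on a constant vector $c$.

Let $\Pi$ be the orthogonal projector onto the range of $B_1$. Then $\mathcal E=\Pi\mathcal E+(I-\Pi)B_2W_2$, and the two terms are orthogonal. Factor the first term through an orthonormal basis of that range. The columns of the second term span a space of dimension at most $r_2$ over $\mathbb C$, and we factor it through an orthonormal basis of this space. ∎

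## 3 Reduction algorithm

As in [7], we obtain $P+E$ by multiplying the first block row of the perturbed pencil by a basis $N$ of the null space of the remaining rows. What is new is the choice of $N$, which keeps the rank of $E$ low.

The superscripts "top" and "bot" denote the first $m$ and the last $(d-1)n$ rows. The linear maps $\sigma_0,\sigma_1$ and $\mathcal R$ are given explicitly in Lemmas 3.1 and 3.2.

**Algorithm 3.1.**

*Input:* a polynomial $P$ of grade $d$ and a pencil $\mathcal E$ with $\operatorname{rank}\mathcal E\le r$ and $\varepsilon:=\|\mathcal E\|\le1/(12d)$.

*Computation:*

1. Write $\mathcal E$ in the normalized form (4).
2. For $x\in\mathbb P_{d-1}^{dn}$ and $i=0,1$ define
$$
\tau_ix=B_1\sigma_i(W_1x)+B_2\sigma_i(W_2x),\qquad
\mathcal Tx=\mathcal R(\tau_0x)^{\rm bot}+\lambda\,\mathcal R(\tau_1x)^{\rm bot}.
$$
Here $\sigma_i$ acts on $\mathbb P_d^{r_1}$ in the first term and on $\mathbb P_{d-1}^{r_2}$ in the second.
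3. Solve the linear equation $N+\mathcal TN=\Lambda$ for $N$ of degree at most $d-1$.
4. Put $E=(M_P+\mathcal E^{\rm top})N-P$, and define the constant matrix $V$ by $N=V\Lambda$.
5. Put $J=\ell((M_P+\mathcal E^{\rm top})V)$, $H=\ell((K+\mathcal E^{\rm bot})V)$, and $U=\begin{bmatrix}I_m&J\\0&H\end{bmatrix}^{-1}$.

*Output:* the perturbation $E$ and the transformation matrices $U,V$.

Section 3.1 justifies step 3, Section 3.2 bounds the rank and the norm of $E$, and Section 3.3 proves (1). In these three sections $P$ and $\mathcal E$ satisfy the input conditions. Section 3.4 treats regular and monic polynomials.

### 3.1 Elimination of the perturbation of the lower block rows

The first lemma is the source of the factor $1/2$ in our bounds.

**Lemma 3.1.** *For $k\ge1$ and $s\ge0$ there are a subspace $\mathcal Y_k^s\subseteq\mathbb P_{k-1}^s$ of dimension at most $\lceil s(k+1)/2\rceil$ and linear maps $\sigma_0,\sigma_1:\mathbb P_k^s\to\mathcal Y_k^s$ such that*

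$$
g=\sigma_0g+\lambda\sigma_1g,\qquad \|\sigma_0g\|+\|\sigma_1g\|\le2\sqrt2\,\|g\|.
$$

*Proof.* If $k$ is odd, let $\sigma_0g$ and $\lambda\sigma_1g$ be the even and odd parts of $g$. Both maps take values in the even polynomials of degree at most $k-1$, a space of dimension $s(k+1)/2$. Moreover, $\|\sigma_0g\|^2+\|\sigma_1g\|^2=\|g\|^2$.

Let $k$ be even. Group the components of $g$ into pairs, with at most one left over. For a pair $a=\sum a_i\lambda^i$, $b=\sum b_i\lambda^i$, write

$$
\begin{bmatrix}a\\b\end{bmatrix}=(b_0+\lambda a_k)\,q+\begin{bmatrix}\hat a\\\lambda\hat b\end{bmatrix},\qquad q=\begin{bmatrix}\lambda^{k-1}\\1\end{bmatrix}.
$$

Then $\hat a$ and $\hat b$ have degree at most $k-1$, so the odd case applies to them. Define the images of the pair under $\sigma_0$ and $\sigma_1$ to be

$$
b_0q+\begin{bmatrix}\sigma_0\hat a\\\lambda\sigma_0\hat b\end{bmatrix}
\quad\text{and}\quad
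a_kq+\begin{bmatrix}\sigma_1\hat a\\\lambda\sigma_1\hat b\end{bmatrix}.
$$

They lie in a fixed subspace of $\mathbb P_{k-1}^2$ of dimension $1+k/2+k/2=k+1$. Since $\|\hat a\|^2+\|\hat b\|^2\le2(\|a\|^2+\|b\|^2)$, the sum of their squared norms is

$$
2|b_0|^2+2|a_k|^2+\|\hat a\|^2+\|\hat b\|^2\le4(\|a\|^2+\|b\|^2).
$$

For a leftover component $a$, split $a-a_k\lambda^k$ as in the odd case and add $a_k\lambda^{k-1}$ to its image under $\sigma_1$. This uses $k/2+1$ dimensions and preserves the sum of squares.

The dimensions add up to $\lceil s(k+1)/2\rceil$. In all cases $\|\sigma_0g\|^2+\|\sigma_1g\|^2\le4\|g\|^2$, which gives the stated inequality. ∎

The second lemma inverts a convolution matrix of $K$ that is also used in [7]. The sums along diagonals resemble those in [8].

**Lemma 3.2.** *Multiplication by $K$ is a bijection from $\mathbb P_{d-2}^{dn}$ onto $\mathbb P_{d-1}^{(d-1)n}$. Its inverse $\mathcal R$ satisfies $\|\mathcal Rh\|\le(d/\sqrt2)\|h\|$.*

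*Proof.* Number the blocks of $x$ from the bottom by $j=0,\dots,d-1$, and those of $h=Kx$ from the bottom by $j=1,\dots,d-1$. Let $x_{j,l}$ and $h_{j,l}$ be the coefficients of $\lambda^l$. Then $h_{j,l}=x_{j-1,l-1}-x_{j,l}$, where $x_{j,-1}=x_{j,d-1}=0$. Telescoping gives

$$
x_{j,l}=-\sum_{i=0}^{l}h_{j-i,l-i}\quad(l<j),\qquad
x_{j,l}=\sum_{i=1}^{d-1-l}h_{j+i,l+i}\quad(l\ge j).
$$

So the map is injective, and both spaces have dimension $d(d-1)n$. After grouping the coefficients by $l-j$, the inverse is, up to signs and permutations, a direct sum of triangular matrices of ones of order at most $d-1$. Each has norm at most $\sqrt{d(d-1)/2}$. ∎

By Lemma 3.1, the vectors $\tau_ix$ have degree at most $d-1$. Thus $\mathcal T$ maps $\mathbb P_{d-1}^{dn}$ to itself, and

$$
\mathcal Ex=\tau_0x+\lambda\tau_1x,\qquad K\mathcal Tx=\mathcal E^{\rm bot}x. \tag{5}
$$

**Theorem 3.1.** *The equation in step 3 has a unique solution. It satisfies $(K+\mathcal E^{\rm bot})N=0$ and $\|N-\Lambda\|\le6d\varepsilon\le1/2$.*

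*Proof.* The normalization in Lemma 2.1 gives $\|B_1y\|=\|y\|$ and $\|B_2y\|\le\sqrt2\|y\|$ for polynomial vectors $y$. By Lemmas 3.1 and 3.2,

$$
\|\mathcal Tx\|\le\frac d{\sqrt2}\bigl(\|\tau_0x\|+\|\tau_1x\|\bigr)\le2d\bigl(\|W_1x\|+\sqrt2\|W_2x\|\bigr).
$$

By Minkowski's inequality, the same bound holds for a matrix $X$ in place of $x$. From (2) and $\|W_1\|+\|W_2\|\le\sqrt2\,\varepsilon$ we obtain

$$
\|\mathcal TX\|\le4d\varepsilon\|X\|,\qquad\|\mathcal T\Lambda\|\le4d\varepsilon. \tag{6}
$$

Since $4d\varepsilon\le1/3$, the map $I+\mathcal T$ is invertible, and $N-\Lambda=-(I+\mathcal T)^{-1}\mathcal T\Lambda$ has norm at most $6d\varepsilon$. Finally, (5) gives $(K+\mathcal E^{\rm bot})N=K(N+\mathcal TN)=K\Lambda=0$. ∎

### 3.2 Bounds on the rank and the norm of the recovered perturbation

**Theorem 3.2.** *The polynomial $E$ computed by Algorithm 3.1 satisfies*

$$
\operatorname{rank}E\le\left\lceil\frac{rd+r_1}2\right\rceil\le\left\lceil\frac{r(d+1)}2\right\rceil,\qquad
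\|E\|\le9d(1+\|P\|)\varepsilon.
$$

*Proof.* Both $\tau_0$ and $\tau_1$ take values in $\mathcal Z=B_1\mathcal Y_d^{r_1}+B_2\mathcal Y_{d-1}^{r_2}$. One of $d$ and $d+1$ is even, so

$$
\dim\mathcal Z\le\left\lceil\frac{r_1(d+1)}2\right\rceil+\left\lceil\frac{r_2d}2\right\rceil\le\left\lceil\frac{rd+r_1}2\right\rceil.
$$

Define the linear map $\Phi:\mathcal Z\to\mathbb P_{d-1}^m$ by $\Phi z=z^{\rm top}-M_P\mathcal Rz^{\rm bot}$. From $N-\Lambda=-\mathcal TN$ and (5) we get

$$
E=\mathcal E^{\rm top}N-M_P\mathcal TN=\Phi(\tau_0N)+\lambda\,\Phi(\tau_1N). \tag{7}
$$

Let the columns of $F(\lambda)$ be a basis of $\Phi(\mathcal Z)$ over $\mathbb C$. Then (7) says that $E=F(\lambda)(G_0+\lambda G_1)$ with constant $G_0,G_1$. Hence $\operatorname{rank}E\le\dim\mathcal Z$.

For the norm, write $E=M_P(N-\Lambda)+\mathcal E^{\rm top}\Lambda+\mathcal E^{\rm top}(N-\Lambda)$. Since $\|M_P\|=\|P\|$, Theorem 3.1 and (2) give $\|E\|\le\sqrt2\,(6d\|P\|+3/2)\,\varepsilon$. ∎

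The norm bound has the same form as that of Theorem 2.1. We have not optimized the constants $9$ and $12$.

### 3.3 The transformation matrices

**Theorem 3.3.** *The matrices $V$ and $H$ in Algorithm 3.1 are nonsingular, and (1) holds. Moreover,*

$$
\|V-I\|\le6d\varepsilon,\qquad\|U^{-1}-I\|\le9d(1+\|P\|)\varepsilon.
$$

*Proof.* By (2), $\|V-I\|=\|N-\Lambda\|\le6d\varepsilon\le1/2$, so $V$ is nonsingular. Apply (3) to the top and bottom parts of $(\mathcal C_P+\mathcal E)V$. Their products with $\Lambda$ are $P+E$ and $0$. Therefore

$$
(\mathcal C_P+\mathcal E)V=\begin{bmatrix}M_{P+E}+JK\\HK\end{bmatrix}
=\begin{bmatrix}I_m&J\\0&H\end{bmatrix}\mathcal C_{P+E}.
$$

The coefficients of $\lambda$ in $K$ and $M_P$ are $[0\ \ I]$ and $[A_d\ \ 0]$, and $\|\mathcal EV\|\le\frac32\varepsilon$. Hence

$$
\|H-I\|\le6d\varepsilon+\tfrac32\varepsilon<1,\qquad\|J\|\le6d\|P\|\varepsilon+\tfrac32\varepsilon.
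$$

So $H$ is nonsingular, and adding the two estimates bounds $U^{-1}-I$. ∎

### 3.4 Regular and monic polynomials

For polynomials of full column rank, a preliminary row operation removes the term $r_1$ from Theorem 3.2.

**Theorem 3.4.** *Let $P_0$ be an $m\times n$ polynomial of grade $d$ and rank $n$. There are $\delta,c>0$ with the following property. If $\|P-P_0\|<\delta$, $\|\mathcal E\|<\delta$ and $\operatorname{rank}\mathcal E\le r$, then (1) has a solution with*

$$
\operatorname{rank}E\le\lceil rd/2\rceil,\qquad\max\{\|E\|,\|U-I\|,\|V-I\|\}\le c\|\mathcal E\|.
$$

*Proof.* Fix $\mu$ such that $P_0(\mu)$ has rank $n$. By (N1), for $P$ near $P_0$ the Moore–Penrose inverse $\mathcal C_P(\mu)^\dagger$ is a uniformly bounded left inverse of $\mathcal C_P(\mu)$.

Take the normalized form (4), and put $X=W_1(\mu)\mathcal C_P(\mu)^\dagger$ and $S=I+B_1X$. The pencil $W_1-X\mathcal C_P$ vanishes at $\mu$, so it equals $(\lambda-\mu)W_3$ with $W_3$ constant. Both $X$ and $W_3$ are $O(\|\mathcal E\|)$, uniformly in $P$. For small $\delta$ the matrix $S$ is therefore nonsingular, and

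$$
S^{-1}(\mathcal C_P+\mathcal E)=\mathcal C_P+\mathcal E',\qquad
\mathcal E'=S^{-1}\begin{bmatrix}(\lambda-\mu)B_1&B_2\end{bmatrix}\begin{bmatrix}W_3\\W_2\end{bmatrix}.
$$

This represents $\mathcal E'$ in the form (4) with $r_1=0$ and $r_2\le r$, and $\|\mathcal E'\|=O(\|\mathcal E\|)$. Apply Theorems 3.2 and 3.3 to $\mathcal E'$, and absorb $S^{-1}$ into $U$. ∎

**Remark 3.1.** Every $dn\times dn$ strong linearization of a regular $P$ is strictly equivalent to $\mathcal C_P$. So the bound $\lceil rd/2\rceil$ holds for sufficiently small perturbations of any such linearization.

**Example 3.1.** Let $d=2$ and $\mathcal E=B(\lambda)W$, where $W$ is constant with $r$ rows. Write $B^{\rm bot}=G_0+\lambda G_1$ and $Z=\begin{bmatrix}-G_0\\G_1\end{bmatrix}$. Then $KZ=B^{\rm bot}$ and $\mathcal Tx=ZWx$, so the algorithm gives

$$
V=(I+ZW)^{-1},\qquad E=(B^{\rm top}-M_PZ)\cdot WV\Lambda.
$$

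Thus $E$ is the product of an $m\times r$ pencil and an $r\times n$ pencil.

In the setting of [6], the perturbed polynomial must remain monic and the transformation is a similarity.

**Theorem 3.5.** *Let $A_d=I$, and let $\mathcal E$ be constant with $\operatorname{rank}\mathcal E\le r$ and $\|\mathcal E\|\le1/(12d)$. Then (1) has a solution with $\deg E<d$, $U=V^{-1}$ and $\operatorname{rank}E\le rd$ that satisfies the norm bounds of Theorems 3.2 and 3.3.*

*Proof.* In step 2 take $\tau_0x=\mathcal Ex$ and $\tau_1=0$. Then (5) and (6) remain true, so the proofs of Theorems 3.1–3.3 apply with $\mathcal Z=\mathcal E\,\mathbb P_{d-1}^{dn}$. This space has dimension at most $rd$. By (7), $\deg E<d$. Comparing the coefficients of $\lambda$ in (1) gives $UV=I$. ∎

## 4 Extremal examples

We now show that the three rank bounds are attained for all $d\ge2$ and $r\ge1$. In the first theorem there is no smallness assumption on $E$, $U-I$ or $V-I$.

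**Theorem 4.1.** *Let $s=r(d+1)$. There are an $s\times2s$ polynomial $P$ of degree $d$ and a pencil $\mathcal E$ of rank $r$ such that, for every $t\ne0$, each $E$ that recovers $t\mathcal E$ has rank at least $\lceil s/2\rceil$.*

*More generally, if $\widetilde P$ and $Q$ have grade $d$, $\mathcal C_{\widetilde P}\sim\mathcal C_P$, and $\mathcal C_Q\sim\mathcal C_P+t\mathcal E$ with $t\neq0$, then $\operatorname{rank}(Q-\widetilde P)\ge\lceil s/2\rceil$.*

*Proof.* Choose distinct numbers $\mu_1,\dots,\mu_{d-1},\nu_0,\dots,\nu_d$, and put

$$
p=\prod_{j=1}^{d-1}(\lambda-\mu_j),\qquad D=\operatorname{diag}(\nu_0I_r,\dots,\nu_dI_r),\qquad
P=\begin{bmatrix}p(\lambda)(\lambda I_s-D)&0_{s\times s}\end{bmatrix}.
$$

Let $K_s$ and $\Lambda_s$ denote $K$ and $\Lambda$ with blocks of size $s$. Up to permutations, $\mathcal C_P$ is the direct sum of $K_s$ and of companion forms of scalar polynomials with simple roots. Hence

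$$
\mathcal C_P\sim\Delta\oplus(\lambda I_s-D)\oplus K_s,\qquad\Delta=\bigoplus_{j=1}^{d-1}(\lambda-\mu_j)I_s.
$$

Let $w=[I_r\ \ \lambda I_r\ \cdots\ \lambda^dI_r]$ and $B=[I_r\ \cdots\ I_r]^T\in\mathbb C^{s\times r}$. Define $\mathcal E$ so that the same equivalence takes $\mathcal C_P+t\mathcal E$ to

$$
\Delta\oplus\begin{bmatrix}\lambda I_s-D&tBM_w\\0&K_s\end{bmatrix}. \tag{8}
$$

Then $\mathcal E$ has rank $r$.

For every $t$, including $t=0$, the pencil (8) has $s$ zero rows at each $\mu_j$. By (N1), $\widetilde P(\mu_j)=Q(\mu_j)=0$. Consequently $Q-\widetilde P=pL$ for a pencil $L$.

Let $t\ne0$, and let $(x_0,x_1,x_2)$ be a right null vector of (8) of degree at most $d-1$. Then $x_0=0$, $x_2=\Lambda_sc$ with $c$ constant, and

$$
(\lambda I_s-D)x_1=-tBw(\lambda)c.
$$

Evaluating the $i$-th block at $\nu_i$ gives $w(\nu_i)c=0$ for $i=0,\dots,d$. As $wc$ has degree at most $d$, it vanishes. So $c=0$ and $x_1=0$.

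The dimension of the space of null vectors of degree at most $d-1$ is invariant under strict equivalence. By (N3), $Q$ has no nonzero constant right null vector, whereas $\widetilde P$ has an $s$-dimensional space of them. So $L$ annihilates no nonzero vector of that space, and Lemma 2.1 gives $s\le2\operatorname{rank}L$. ∎

For regular polynomials the obstruction is different. In the rest of this section $n=rd$, the numbers $\mu_1,\dots,\mu_d$ are distinct, and $p=\prod_{j=1}^d(\lambda-\mu_j)$.

**Lemma 4.1.** *Let $E$ be an $n\times n$ polynomial of grade $d$. Suppose that each $E(\mu_j)$ has rank $r$, that the column spaces of these $d$ matrices together span $\mathbb C^n$, and that their row spaces do too. Then $\operatorname{rank}E\ge n/2$. If $\deg E<d$, then $\operatorname{rank}E=n$.*

*Proof.* Let $E_d$ be the coefficient of $\lambda^d$ in $E$. Factor $E(\mu_j)/p'(\mu_j)=F_jG_j^T$, where $F_j$ and $G_j$ have $r$ columns. The matrices $F=[F_1\ \cdots\ F_d]$ and $G=[G_1\ \cdots\ G_d]$ are nonsingular. Partial fractions give

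$$
E/p=E_d+F\Bigl(\bigoplus_{j=1}^d(\lambda-\mu_j)^{-1}I_r\Bigr)G^T.
$$

This proves the last assertion, and it shows that the derivative $(E/p)'$ has rank $n$. On the other hand, $E/p=XY$ with rational matrices $X,Y$ of inner dimension $\operatorname{rank}E$. So $(E/p)'=X'Y+XY'$ has rank at most $2\operatorname{rank}E$. ∎

**Theorem 4.2.** *Let $P_0=p(\lambda)I_n$.*

*(a) There are a constant matrix $\mathcal E$ of rank $r$ and a number $\delta>0$ such that $\operatorname{rank}E\ge\lceil rd/2\rceil$ whenever*

$$
U(\mathcal C_{P_0}+t\mathcal E)V=\mathcal C_{P_0+E},\qquad t\ne0,\qquad\|U-I\|<\delta,\quad\|V-I\|<\delta.
$$

*(b) For small $t\ne0$ there are monic polynomials $P_t$ of degree $d$ and constant matrices $\mathcal E_t$ of rank $r$, with $P_t\to P_0$ and $\mathcal E_t\to0$ as $t\to0$, such that every $E$ that recovers the perturbation $\mathcal E_t$ of $\mathcal C_{P_t}$ has rank at least $\lceil rd/2\rceil$.*

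*In both parts, $\operatorname{rank}E=rd$ if in addition $\deg E<d$.*

*Proof.* (a) We have $\mathcal C_{P_0}=(\lambda I_d-A)\otimes I_n$, where $A$ is the companion matrix of $p$. Let $x_j$ and $y_j$ be right and left eigenvectors of $A$ for $\mu_j$, with $y_i^Tx_j=\delta_{ij}$. By (N1) and (N2), the last entry of $x_j$ and the first entry of $y_j$ are nonzero. Partition $I_n=[e_1\ \cdots\ e_d]$ into blocks of $r$ columns, and put

$$
\mathcal E=\Bigl(\sum_jx_j\otimes e_j\Bigr)\Bigl(\sum_jy_j\otimes e_j\Bigr)^T,\qquad\mathcal N_j=\ker e_j^T.
$$

In the basis $[x_1\ \cdots\ x_d]\otimes I_n$, suitably reordered, $\mathcal C_{P_0}+t\mathcal E$ becomes

$$
\bigoplus_j(\lambda-\mu_j)I_{n-r}\ \oplus\ \Bigl(\bigl(\lambda I_d-\operatorname{diag}(\mu_1,\dots,\mu_d)+t\mathbf 1\mathbf 1^T\bigr)\otimes I_r\Bigr),
$$

where $\mathbf 1$ is the vector of ones. In particular $\mathcal E$ has rank $r$. The $d\times d$ pencil in the last summand has determinant $p+tp'$, which is nonzero at every $\mu_j$. So for all $t\ne0$ the right and left null spaces of $\mathcal C_{P_0}(\mu_j)+t\mathcal E$ are $x_j\otimes\mathcal N_j$ and $y_j\otimes\mathcal N_j$.

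By (N1), the matrix $E(\mu_j)=(P_0+E)(\mu_j)$ has rank $r$, and its kernel consists of the last blocks of the vectors in $V^{-1}(x_j\otimes\mathcal N_j)$. By (N2), its left kernel consists of the first blocks of the vectors in $U^{-T}(y_j\otimes\mathcal N_j)$.

These subspaces depend only on $U$ and $V$, and both tend to $\mathcal N_j$ as $U,V\to I$. Hence the row and column spaces of $E(\mu_j)$ tend to the range of $e_j$. The ranges of $e_1,\dots,e_d$ span $\mathbb C^n$, so Lemma 4.1 applies if $\delta$ is small enough.

(b) Theorem 3.5, applied to $t\mathcal E$, gives monic polynomials $P_t=P_0+E_t\to P_0$ and matrices $V_t\to I$ with $V_t^{-1}(\mathcal C_{P_0}+t\mathcal E)V_t=\mathcal C_{P_t}$. Put $\mathcal E_t=-tV_t^{-1}\mathcal EV_t$. Then

$$
\mathcal C_{P_t}+\mathcal E_t=V_t^{-1}\mathcal C_{P_0}V_t.
$$

If $E$ recovers $\mathcal E_t$, then $(P_t+E)(\mu_j)=0$ by (N1). Thus $E(\mu_j)=-E_t(\mu_j)$. By the proof of (a), these matrices satisfy the hypotheses of Lemma 4.1 for small $t\ne0$.

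The final assertion follows from the last part of Lemma 4.1. ∎

**Remark 4.1.** Let $\alpha_i$ and $\beta_i$ be the invariant factors of $P_t$ and $P_0$, taken to be $1$ for $i<1$ and $0$ for $i>n$. Up to similarity, the two companion forms differ by a matrix of rank $r$, so $\alpha_{i-r}\mid\beta_i\mid\alpha_{i+r}$ for all $i$ [10, 13]. For monic pencils these conditions guarantee that a perturbation of rank at most $r$ changes one eigenstructure into the other. Part (b) shows that, for a given monic polynomial of degree $d$ and perturbations of grade $d$, rank $\lceil rd/2\rceil$ can be required.

## 5 From the polynomial to its linearization

Lemma 3.1 also settles the opposite direction. Here there is no smallness assumption, and we make no claim about $\|\mathcal E\|/\|E\|$.

**Theorem 5.1.** *Let $P$ and $E$ have grade $d$, with $\operatorname{rank}E\le r$. There is a pencil $\mathcal E$ of rank at most $\lceil r(d+1)/2\rceil$ such that $\mathcal C_P+t\mathcal E\sim\mathcal C_{P+tE}$ for all $t$. For suitable $P$ and $E$ of size $r(d+1)\times r$, no pencil of smaller rank has this property, even for $t=1$ alone.*

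*Proof.* Take a minimal polynomial basis of the column space of $E$ over $\mathbb C(\lambda)$, and collect its $s_k$ vectors of degree $k$ into a matrix $F_k$. By [9], a polynomial vector of degree at most $d$ in this space is a polynomial combination of the basis in which the vectors of degree $k$ have coefficients of degree at most $d-k$. Thus

$$
E=\sum_{k=0}^dF_kG_k,\qquad\deg G_k\le d-k,\qquad\sum_{k=0}^ds_k\le r.
$$

For $k\ge1$, apply Lemma 3.1 to the rows of $F_k$. This gives $F_k=L_kY_k$, where $L_k$ is a pencil with at most $\lceil s_k(k+1)/2\rceil$ columns and $\deg Y_k\le k-1$. Then $Y_kG_k=Z_k\Lambda$ with $Z_k$ constant. The pencil $L=F_0M_{G_0}+\sum_{k\ge1}L_kZ_k$ satisfies $L\Lambda=E$ and

$$
\operatorname{rank}L\le s_0+\sum_{k=1}^d\left\lceil\frac{s_k(k+1)}2\right\rceil\le\frac{r(d+1)}2+\frac12,
$$

because each term with $k<d$ is at most $s_k(d+1)/2$. Hence $\operatorname{rank}L\le\lceil r(d+1)/2\rceil$.

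Take $\mathcal E^{\rm top}=L$ and $\mathcal E^{\rm bot}=0$. By (3), $M_P+tL=M_{P+tE}+t\,\ell(L)K$, so a constant row operation gives the required equivalence.

For sharpness, take $P=0$ and $E=[I_r\ \ \lambda I_r\ \cdots\ \lambda^dI_r]^T$. By (N2), $\mathcal C_E$ has no nonzero constant left null vector. The first $r(d+1)$ rows of $\mathcal C_0$ vanish. So if $\mathcal C_0+\mathcal E\sim\mathcal C_E$, then $\mathcal E^{\rm top}$ has no nonzero constant left null vector either. Lemma 2.1, applied to its transpose, gives $r(d+1)\le2\operatorname{rank}\mathcal E$. ∎

## 6 Future work

One version of the regular problem remains open. Suppose that $P$ is fixed, $\mathcal E\to0$, and $U,V$ are unrestricted. Theorem 3.4 gives the bound $\lceil rd/2\rceil$, but Theorem 4.2 does not show that it is attained under these conditions. The same question arises for the monic bound $rd$.

It would also be useful to find the optimal ranks for sizes smaller than those in Section 4, for Fiedler and block Kronecker linearizations of singular polynomials, and for perturbations that preserve a symmetry. We have not studied Algorithm 3.1 in floating-point arithmetic.
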